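\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Sat}{\textsf{Saturate}}
\newcommand{\Blocks}{\textsf{Blocks}}
\newcommand{\Sample}{\textsf{Sample}}
\newcommand{\Trim}{\textsf{Trim}}
\DeclareMathOperator{\live}{live}

\begin{document}

\title{{\bf Deterministic Submodular Maximization\\ in Quasi-Polylogarithmically Many Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel algorithms for constrained submodular maximization owe their speed to random sampling. They come arbitrarily close to the optimal ratio $1-1/e$ within polylogarithmically many rounds of value queries. The same ratio can be reached deterministically, but the known deterministic algorithms need polynomially many rounds. Limited independence, the usual means of derandomizing a parallel algorithm, does not preserve the expectation of a submodular function even up to a constant factor.

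We show that nearly all of the parallel speedup is available without randomness. For every fixed $\eps>0$ we give a deterministic $(1-1/e-\eps)$-approximation for maximizing a monotone submodular function subject to a matroid constraint. It makes $n^{1+o(1)}$ value and rank queries in $2^{O((\log\log n)^3)}$ rounds. Within the same bounds we obtain a $(1/e-\eps)$-approximation for a non-monotone function subject to a cardinality constraint. Both results rest on a deterministic replacement for threshold sampling. Its main ingredient is an explicitly constructed sample of the ground set. The sample may fail to be representative, but every failure is paid for by a potential function.
\end{abstract}

\section{Introduction}

Many greedy algorithms can be parallelized by taking a random batch of candidates in place of the single best one. When the input is explicit, as in maximal independent set or set cover, the analysis of a batch often needs only pairwise independence, and then the randomness can be removed~\cite{L86,BRS94}. This paper considers the corresponding question for submodular maximization, where the input is an oracle.

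A function $f\colon 2^{\cN}\to\mathbb{R}$ on a ground set of $n$ elements is \emph{submodular} if $f(A\cup\{u\})-f(A)\ge f(B\cup\{u\})-f(B)$ whenever $A\subseteq B$ and $u\notin B$. It is \emph{monotone} if all these differences are non-negative. An algorithm learns about $f$ through value queries. It has $R$ \emph{rounds} if its queries can be arranged in $R$ batches, each depending only on the answers to earlier batches. This measure, known as adaptive complexity, was introduced to the area by Balkanski and Singer~\cite{BS18}.

Buchbinder and Feldman~\cite{BF16} asked whether good algorithms for submodular maximization have to be randomized, and derandomized two such algorithms. Later work closed the central gap in approximation ratios that they left open~\cite{BF24}. An exponential gap has remained in the number of rounds. Under a cardinality constraint, randomized algorithms achieve $1-1/e-\eps$ in $O(\log n)$ rounds for fixed $\eps$~\cite{BRS19a,EN19,FMZ19}. As far as we know, no deterministic algorithm with polynomially many queries was known to achieve any constant ratio in $n^{o(1)}$ rounds. The difficulty is that a submodular function can be adapted to a small sample space. It may then behave very differently on the sets of that space than on truly random sets~\cite{CUV26,AUV26}.

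\subsection{Our results}

We bring the deterministic round complexity down to $2^{O((\log\log n)^3)}$, while keeping the number of queries almost linear. Our first result concerns monotone functions.

\begin{theorem}\label{thm:matroid}
Fix $\eps>0$. Let $f$ be a non-negative monotone submodular function, and let $\cM$ be a matroid given by a rank oracle. There is a {\bf deterministic} polynomial time $(1-1/e-\eps)$-approximation algorithm for maximizing $f$ over the independent sets of $\cM$. It makes $n^{1+o(1)}$ queries in $2^{O((\log\log n)^3)}$ rounds.
\end{theorem}

The constant $1-1/e$ is optimal already for a cardinality constraint~\cite{NW78}. Both bounds count value queries and rank queries together, and the output is an independent set, so no rounding remains to be done. Our second result concerns the constrained problem studied in~\cite{BF16}. It recovers, up to $\eps$, the ratio obtained there with $O(k^2n)$ queries and $k$ sequential iterations.

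\begin{theorem}\label{thm:cardinality}
Fix $\eps>0$, and let $f$ be a non-negative submodular function. There is a {\bf deterministic} polynomial time $(1/e-\eps)$-approximation algorithm for $\max_{|S|\le k}f(S)$. It makes $n^{1+o(1)}$ queries in $2^{O((\log\log n)^3)}$ rounds.
\end{theorem}

Both theorems follow from a solution to the task that randomized algorithms handle by threshold sampling. The task is to find a set whose elements contribute almost their full individual values, and after which every other element has lost some value.

\begin{theorem}\label{thm:saturate}
Let $f$ be a submodular function with $f(\varnothing)=0$ whose marginal values all lie in $[0,1]$, and let $\delta\in(0,1]$. There is a {\bf deterministic} algorithm that finds a set $S$ such that
\[
f(S)\ge\sum_{u\in S}f(\{u\})-3\delta|S|
\qquad\text{and}\qquad
f(S\cup\{u\})-f(S)\le f(\{u\})-\delta\quad\forall u\notin S\enspace.
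\]
It uses $\Lambda$ rounds and $n\Lambda$ queries, where $\Lambda=(1/\delta)^{O(\log\log n)}\cdot 2^{O((\log\log n)^3)}$.
\end{theorem}

To prove Theorem~\ref{thm:saturate} we allow an additional error of $n/W$ in the first inequality, and reduce the problem to itself in two ways. When $W$ is small, we group elements into blocks, which takes a square root of the size of the ground set. When $W$ is large, we pass to a sample of the ground set, which roughly takes a square root of $W$. Together the two reductions give a recursion of depth $O(\log\log n)$.

The sampling reduction is the heart of the paper. If a small set $D$ lowers the marginal values throughout a random sample, then it lowers them for most of the ground set. We cannot guarantee this for a deterministic sample. Instead, we place the elements at the leaves of a binary tree and maintain a small reference set $Z$. The sample is chosen so that, inside the subtrees, it is nearly additive conditioned on the corresponding parts of $Z$. Lemma~\ref{lem:tree} shows that any small set that lowers the marginal values of such a sample must absorb a substantial amount of the value of these parts of $Z$. That value is limited, so the sample has to be replaced only a few times.

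\subsection{Previous Results}

For monotone functions, the greedy algorithm achieves $1-1/e$ under a cardinality constraint~\cite{NWF78} and $1/(p+1)$ under $p$ matroid constraints~\cite{FNW78}. The ratio $1-1/e$ for one matroid was first obtained with randomization~\cite{CCPV11,FW14}. Deterministic algorithms passed $1/2$ in~\cite{BFG19} and reached $1-1/e-\eps$ in~\cite{BF24}; see~\cite{T26} for recent progress on their query complexity. For non-monotone functions the deterministic ratio $1/e$ of~\cite{BF16} has been improved, for instance in~\cite{BF25,CLSZ26}. All of these algorithms are sequential.

Balkanski and Singer~\cite{BS18} showed that a constant ratio under a cardinality constraint requires nearly logarithmically many rounds. The randomized algorithms of~\cite{BRS19a,EN19,FMZ19} almost match this bound. They were extended to matroids, with polylogarithmically many rounds of value queries, in~\cite{BRS19b,CQ19,ENV19}. The last of these works also obtains $1/e-\eps$ for non-monotone functions. Its algorithms are deterministic given an oracle for the multilinear extension and its gradient, but that oracle is implemented by sampling. The number of rounds must grow polynomially with $1/\eps$~\cite{LLV20}. A rank oracle is the natural interface to the matroid here, since with an independence oracle even finding a base takes polynomially many rounds~\cite{KUW88}.

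The closest deterministic results concern unconstrained maximization in a single round. Chekuri, Ueltzen and Vondr\'ak~\cite{CUV26} obtained a ratio of $\Omega(\log\log n/\log n)$, and showed that $k$-wise independence for constant $k$ does not imply a constant ratio. Adamczyk, Ueltzen and Vondr\'ak~\cite{AUV26} then obtained $1/4-\eps$, and constructed a distribution of polynomial support that imitates a uniformly random subset. Our proofs do not use these constructions.

We do borrow several other ideas. Solving the problem on a sample and then filtering the ground set is the sample-and-prune scheme of~\cite{KMVV15}. Our potential arguments resemble the use of conditioning to reduce correlations in~\cite{RT12}. The applications use decreasing thresholds~\cite{BV14}, the simultaneous greedy construction of several disjoint sets~\cite{BFG19,CK23,BF25}, the auxiliary objective of~\cite{BF24}, and block exchanges in the spirit of~\cite{GM75}.

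\section{Additional Notation}

We write $[t]=\{1,\dots,t\}$, $S-u=S\setminus\{u\}$, $f(A\mid B)=f(A\cup B)-f(B)$ and $f(u\mid B)=f(\{u\}\mid B)$. The function $f(\,\cdot\mid C)$ is denoted by $f_C$, and $\OPT$ is an optimal solution. For weights $w$ we let $w(A)=\sum_{u\in A}w(u)$. We assume that $n\ge16$ and that arithmetic operations take unit time. An algorithm is \emph{fast} if it is deterministic, runs in polynomial time, and makes $n\cdot2^{O((\log\log n)^3)}$ queries in $2^{O((\log\log n)^3)}$ rounds. A sequence of polylogarithmically many fast steps is fast.

A \emph{unit function} is a submodular function with $f(\varnothing)=0$ whose marginal values lie in $[0,1]$. For a submodular function $f$, the \emph{drop} of an element $u\notin S$ and the \emph{overlap} of a set $S$ are
\[
d_f(u,S)=f(u\mid\varnothing)-f(u\mid S)
\qquad\text{and}\qquad
\Delta_f(S)=\sum_{u\in S}f(u\mid\varnothing)-f(S\mid\varnothing)\enspace.
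\]
Both are non-negative, and neither changes when a linear function is added to $f$. For a unit function we also use the analogue of mutual information,
\[
I_f(A;D\mid B)=f(A\mid B)-f(A\mid B\cup D)\enspace,
\]
omitting $B$ when it is empty.

\begin{observation}\label{obs:basic}
Every unit function $f$ has the following properties.
\begin{enumerate}
\item If $C$ and $T$ are disjoint, then $\Delta_f(C\cup T)-\Delta_f(C)=\sum_{u\in T}d_f(u,C)+\Delta_{f_C}(T)\le|T|$.\label{it:add}
\item Given a set $P$ and an integer $1\le b\le|P|$, one round suffices to find $B\subseteq P$ with $|B|=b$ and $\Delta_f(B)\le(2b/|P|)\cdot\Delta_f(P)$. We denote this set by $\Trim(f,P,b)$.
\item $0\le I_f(A;D\mid B)\le|D|$, and $I_f(A\cup A';D\mid B)=I_f(A;D\mid B)+I_f(A';D\mid B\cup A)$. In particular, $I_f(A;D\mid B)$ is non-decreasing in $A$.\label{it:info}
\end{enumerate}
\end{observation}

\begin{proof}
Both sides of the equality in the first item are $\sum_{u\in T}f(\{u\})-f(T\mid C)$, which is at most $|T|$. For the second item, take $\lfloor|P|/b\rfloor\ge|P|/(2b)$ disjoint subsets of $P$ of size $b$. Since $f$ is subadditive, their overlaps add up to at most $\Delta_f(P)$, and we return the one of least overlap. In the third item, non-negativity follows from monotonicity and submodularity. The upper bound holds because $I_f(A;D\mid B)=I_f(D;A\mid B)\le f(D\mid B)$. The identity follows by expanding the definition.
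\end{proof}

\section{Saturating Sets}

This section proves Theorem~\ref{thm:saturate}. Let $f$ be a unit function on a ground set $E$, and let $\delta\in(0,1]$ and $W\ge1$. For $C\subseteq E$ define
\[
\live(C)=\{u\in E\setminus C: d_f(u,C)<\delta\}\enspace.
\]
This set can only shrink as $C$ grows. We call $S\subseteq E$ \emph{$(\delta,W)$-saturating} if
\[
\live(S)=\varnothing\qquad\text{and}\qquad\Delta_f(S)\le2\delta|S|+|E|/W\enspace.
\]
Such a set is non-empty whenever $E$ is. Hence a $(\delta,n/\delta)$-saturating subset of $\cN$ meets both requirements of Theorem~\ref{thm:saturate}. We repeatedly use the following consequence of item~\ref{it:add} of Observation~\ref{obs:basic}:
\begin{equation}\label{eq:add}
\Delta_f(C\cup T)\le\Delta_f(C)+\delta|T|+\Delta_{f_C}(T)\qquad\text{for every }T\subseteq\live(C)\enspace.
\end{equation}

Algorithm~\ref{alg:saturate} computes a saturating set with the help of two reductions, given as Algorithms~\ref{alg:blocks} and~\ref{alg:sample}. The initial call is $\Sat(f,\cN,\delta_0,n/\delta_0)$, where $\delta_0$ is the parameter of Theorem~\ref{thm:saturate}. The number $L=\lceil\log_2n\rceil+1$ is fixed throughout. Inside a call with arguments $(f,E,\delta,W)$ we write
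\[
m=|E|\enspace,\qquad\eta=\delta/8\enspace,\qquad\sigma=160L/\delta\enspace.
\]
Algorithm~\ref{alg:sample} uses a balanced binary tree whose leaves are the elements of $E$. Every internal node has two children, and every element lies under at most $L$ nodes, counting its own leaf. For a node $v$ and a set $A\subseteq E$, we denote by $A_v$ the part of $A$ lying under $v$.

\begin{algorithm}[!ht]
\caption{$\Sat(f,E,\delta,W)$}\label{alg:saturate}
\DontPrintSemicolon
\lIf{$E=\varnothing$}{\Return $\varnothing$.}
\lIf{$W>\sigma^8$}{\Return $\Sample(f,E,\delta,W)$.}
\lIf{$m>(32W)^2$}{\Return $\Blocks(f,E,\delta,W)$.}
Starting from $C=\varnothing$, add one element of $\live(C)$ at a time until $\live(C)=\varnothing$.\;
\Return $C$.\;
\end{algorithm}

\begin{algorithm}[!ht]
\caption{$\Blocks(f,E,\delta,W)$}\label{alg:blocks}
\DontPrintSemicolon
Initialize: $q=\lceil\sqrt m\,\rceil$, $b=\lfloor q/(32W)\rfloor$, $W'=\sigma^2W$, $C=\varnothing$.\;
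Partition $E$ into rows $E_1,\dots,E_q$ of size at most $q$ each.\;
\While{$\live(C)\ne\varnothing$}{
In parallel for all $a\in[q]$, let $P_a\gets\Sat(f_C,\live(C)\cap E_a,\eta,W')$.\;
Let $A\gets\{a:|P_a|\ge b\}$, and let $B_a\gets\Trim(f_C,P_a,b)$ for every $a\in A$.\;
Define $F(K)=\frac1b\,f_C\bigl(\bigcup_{a\in K}B_a\bigr)$ for $K\subseteq A$.\;
Let $J\gets\Sat(F,A,\eta,W')$ and $D\gets\bigcup_{a\in J}B_a$.\;
$C\gets C\cup D\cup\bigcup_{a\notin A}P_a$.\;
}
\Return $C$.\;
\end{algorithm}

\begin{algorithm}[!ht]
\caption{$\Sample(f,E,\delta,W)$}\label{alg:sample}
\DontPrintSemicolon
Initialize: $h=\lceil m/\sqrt W\,\rceil$, $W'=\sigma^3\sqrt W$, $C=Z=\varnothing$.\;
\While{$\live(C)\setminus Z\ne\varnothing$}{
Define $G(T)=\frac1L\sum_vf(T_v\mid C\cup Z_v)$, where $v$ ranges over the nodes of the tree.\;
$P\gets\Sat(G,\live(C)\setminus Z,1/\sigma,W')$.\;
\eIf{$|P|<h$}{
$Z\gets Z\cup P$.\;
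}{
Let $H\gets\Trim(G,P,h)$ and $D\gets\Sat(f_C,H,\eta,W')$.\;
$C\gets C\cup D$.\;
\lIf{$|D|\ge\eta h/8$}{leave the loop.}
}
}
Repeat $8$ times: $C\gets C\cup\Sat(f_C,\live(C),\eta,W')$.\;
\Return $C$.\;
\end{algorithm}

We first record how the parameters evolve. This does not depend on the correctness of the algorithms.

\begin{observation}\label{obs:depth}
The recursion started by the initial call has the following properties.
\begin{enumerate}
\item Every call receives a unit function, a precision in $(0,1]$ and a value $W\ge1$. Its ground set is no larger than that of its parent.
\item The depth of the recursion is at most $d=O(\log\log n)$.
\item Every call has $\sigma\le\sigma_{\max}:=(160L)^{d+1}/\delta_0$.
\end{enumerate}
\end{observation}

\begin{proof}
The function $f_C$ is a unit function. So is $F$, since each block has $b$ elements, and so is $G$, since each element affects at most $L$ of its terms. The rest of the first item is immediate. In passing to a child call, $\sigma$ is multiplied by $8$ or by $160L$. Thus the third item follows from the second.

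For the second item, let $\omega=\log W/\log\sigma$. Initially $\omega\le\log_2n+1$. Algorithm~\ref{alg:sample} is used when $\omega>8$, and its children have $\omega'\le\omega/2+3$. So $\omega-6$ at least halves, and every path of the recursion begins with $O(\log\log n)$ uses of this algorithm. Algorithm~\ref{alg:blocks} is used only when $\omega\le8$, and its children have $\omega'\le10$. One use of Algorithm~\ref{alg:sample} then restores $\omega\le8$. Hence, after the initial segment, a path never uses Algorithm~\ref{alg:sample} twice in a row. Finally, Algorithm~\ref{alg:blocks} is used only when $m>1024$, and its children have at most $\lceil\sqrt m\,\rceil\le m^{2/3}$ elements. It therefore occurs $O(\log\log n)$ times on a path.
\end{proof}

As the depth is bounded, we may argue by induction from the bottom of the recursion. In Lemmata~\ref{lem:blocks}, \ref{lem:iterations} and~\ref{lem:sample} we assume that each recursive call returns a set that is saturating for its own arguments.

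\begin{lemma}\label{lem:blocks}
Algorithm~\ref{alg:blocks} performs at most $600W/\delta$ iterations and returns a $(\delta,W)$-saturating set.
\end{lemma}

\begin{proof}
Since $q>32W$ and $q^2\le2m$, we have $b\ge1$, $q/b\le64W$ and $bq\le m/(16W)$.

Fix a row $a$. In each iteration in which it still has a live element, one of three cases occurs.
\begin{itemize}
\item $a\notin A$. Every live element of the row either joins $C$ or loses at least $\eta=\delta/8$ of its marginal value. This happens at most $8$ times.
\item $a\in J$. Then $b$ elements of the row join $C$. This happens at most $q/b$ times.
\item $a\in A\setminus J$. Then $d_F(a,J)\ge\eta$, which means that $I_f(B_a;D\mid C)\ge\eta b$. Hence $I_f(E_a;D\mid C)\ge\eta b$, and $f(E_a\mid C)$ decreases by at least $\eta b$. This quantity lies in $[0,q]$ and never increases, so the case occurs at most $q/(\eta b)$ times.
\end{itemize}
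A row that has a live element in some iteration had one in all earlier iterations. The number of iterations is thus at most $8+64W+512W/\delta\le600W/\delta$.

It remains to bound the overlap. As $W'\ge1024W/\delta$, each $a\in A$ satisfies
\[
\Delta_{f_C}(B_a)\le\frac{2b}{|P_a|}\left(2\eta|P_a|+\frac q{W'}\right)\le4\eta b+\frac{2q}{W'}\le5\eta b\enspace.
\]
Consequently,
\[
\Delta_{f_C}(D)=\sum_{a\in J}\Delta_{f_C}(B_a)+b\,\Delta_F(J)\le7\eta|D|+\frac{bq}{W'}\enspace.
\]
By~\eqref{eq:add}, adding $D$ raises $\Delta_f(C)$ by at most $2\delta|D|+bq/W'$. There are at most $W'$ iterations, so the terms $bq/W'$ add up to at most $bq$. Each set $P_a$ with $a\notin A$, added after $D$, raises the overlap by at most $|P_a|\le b$. Each row supplies at most $8$ non-empty sets of this kind. The final overlap is therefore at most $2\delta|C|+9bq\le2\delta|C|+m/W$.
\end{proof}

The next lemma takes the place of the concentration argument for a random sample. Note that it holds for every set $D$, including one chosen after $H$ is known.

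\begin{lemma}\label{lem:tree}
Let $g$ be a unit function on $E$, and let $H,Z\subseteq E$ be disjoint. For each node $v$ of the tree, let $\Delta_v=\sum_{u\in H_v}g(u\mid Z_v)-g(H_v\mid Z_v)$. Then every $D\subseteq E$ satisfies
\[
\sum_{u\in H}I_g(\{u\};D)\le|D|+\sum_v\Delta_v+2\sum_vI_g(Z_v;D)\enspace.
\]
\end{lemma}

\begin{proof}
Let $a_v=I_g(H_v;D\mid Z_v)$, and consider an internal node $v$ with children $x$ and $y$. Using item~\ref{it:info} of Observation~\ref{obs:basic} and $Z_v=Z_x\cup Z_y$,
\begin{align*}
a_x\le I_g(Z_y\cup H_x;D\mid Z_x)&=I_g(Z_y;D\mid Z_x)+I_g(H_x;D\mid Z_v)\\
&\le I_g(Z_v;D)+I_g(H_x;D\mid Z_v)\enspace.
\end{align*}
The same holds with $x$ and $y$ exchanged. Both $g(\,\cdot\mid Z_v)$ and $g(\,\cdot\mid Z_v\cup D)$ are subadditive, so
\begin{align*}
I_g(H_x;D\mid Z_v)+I_g(H_y;D\mid Z_v)
&\le\sum_{u\in H_v}g(u\mid Z_v)-g(H_v\mid Z_v\cup D)=\Delta_v+a_v\enspace.
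\end{align*}
Together these give $a_x+a_y-a_v\le\Delta_v+2I_g(Z_v;D)$.

Add this inequality over all internal nodes. The left side telescopes to the sum of $a_v$ over the leaves, minus its value at the root. The value at the root is at most $|D|$. At the leaf of an element $u\in H$ we have $Z_v=\varnothing$, and so $a_v=I_g(\{u\};D)$. At all other leaves $a_v=0$. The leaves contribute non-negative terms to the right side of the claimed inequality, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:iterations}
The loop of Algorithm~\ref{alg:sample} performs at most $\sigma^2$ iterations, and $|Z|\le2\sigma h$ at all times.
\end{lemma}

\begin{proof}
Call an iteration an \emph{extension} if $|P|<h$. For $u\in\live(C)\setminus Z$, the value $G(\{u\})$ lies in $[0,1]$ and does not increase when $C$ or $Z$ grows. An extension either moves $u$ into $Z$ or replaces this value by $G(u\mid P)\le G(\{u\})-1/\sigma$. The set $\live(C)\setminus Z$ only shrinks, so there are at most $\sigma+1\le2\sigma$ extensions. This proves the bound on $|Z|$.

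To count the other iterations we use the potential
\[
\Pi=\sum_vf(Z_v\mid C)\enspace.
\]
It starts at $0$ and is never negative. It increases only in extensions, and by at most $L|Z|\le2\sigma Lh$ in total.

Consider an iteration that is not an extension and has $|D|<\eta h/8$, and let $C$ be the set at its start. Since $m/W'\le h/\sigma^3$,
\[
\Delta_G(H)\le\frac{2h}{|P|}\left(\frac{2|P|}\sigma+\frac m{W'}\right)\le\frac{4h}\sigma+\frac{2h}{\sigma^3}\le\frac{5h}\sigma\enspace.
\]
Apply Lemma~\ref{lem:tree} with $g=f_C$. Here $\sum_v\Delta_v=L\,\Delta_G(H)\le5Lh/\sigma=\eta h/4$. Every $u\in H\setminus D$ has $I_g(\{u\};D)=d_g(u,D)\ge\eta$, and $|H\setminus D|\ge7h/8$. Therefore
\[
\sum_vI_g(Z_v;D)\ge\frac12\left(\frac78-\frac18-\frac14\right)\eta h=\frac{\eta h}4\enspace.
\]
The left side is exactly the decrease in $\Pi$ caused by adding $D$ to $C$. So there are at most $8\sigma L/\eta=0.4\sigma^2$ such iterations. At most one iteration has $|D|\ge\eta h/8$. As $\sigma\ge160$, the total is at most $2\sigma+0.4\sigma^2+1\le\sigma^2$.
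\end{proof}

\begin{lemma}\label{lem:sample}
Algorithm~\ref{alg:sample} returns a $(\delta,W)$-saturating set.
\end{lemma}

\begin{proof}
Let $S$ be the output. In each of the $8$ final steps, every live element joins $C$ or loses at least $\eta$ of its marginal value. Thus $\live(S)=\varnothing$, and in particular $S\ne\varnothing$.

Every set $T$ added to $C$ is returned by a call $\Sat(f_C,Y,\eta,W')$ with $Y\subseteq\live(C)$. By~\eqref{eq:add}, it raises the overlap by at most $\frac54\delta|T|+|Y|/W'$. We bound the sum of the terms $|Y|/W'$. Inside the loop $|Y|=h$, so these calls contribute at most $\sigma^2h/W'$. For the final steps there are two possibilities.
\begin{itemize}
\item The loop ended with $\live(C)\subseteq Z$. Then the final steps contribute at most $16\sigma h/W'\le\sigma^2h/W'$.
\item The loop ended with $|D|\ge\eta h/8$. Then $|S|\ge\delta h/64$, and the final steps contribute at most $8m/W'\le8h/\sigma^3\le\delta|S|/4$.
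\end{itemize}
Moreover, $h\le m/\sqrt W+1$ gives
\[
\frac{2\sigma^2h}{W'}=\frac{2h}{\sigma\sqrt W}\le\frac{2m}{\sigma W}+\frac2\sigma\le\frac mW+\frac{\delta|S|}4\enspace.
\]
In both cases $\Delta_f(S)\le\frac74\delta|S|+m/W$.
\end{proof}

Theorem~\ref{thm:saturate} is a consequence of the following statement.

\begin{theorem}
The initial call returns a $(\delta_0,n/\delta_0)$-saturating set. It uses $\sigma_{\max}^{O(d)}$ rounds and $n\cdot\sigma_{\max}^{O(d)}$ queries, where $\sigma_{\max}^{O(d)}=(1/\delta_0)^{O(\log\log n)}\cdot2^{O((\log\log n)^3)}$.
\end{theorem}

\begin{proof}
When Algorithm~\ref{alg:saturate} adds elements one at a time, \eqref{eq:add} gives $\Delta_f(C)\le\delta|C|$. Correctness in the other cases follows by induction from Lemmata~\ref{lem:blocks} and~\ref{lem:sample}.

Each call performs at most $\sigma^{18}$ steps. Indeed, it makes at most $(32\sigma^8)^2$ single additions, or at most $600\sigma^8/\delta$ iterations of Algorithm~\ref{alg:blocks}, or at most $\sigma^2+8$ steps of Algorithm~\ref{alg:sample}. A step consists of $O(1)$ batches of evaluations and at most two groups of parallel recursive calls. As we show next, a batch of evaluations takes a single round of queries to the original oracle. The number of rounds is thus $\sigma_{\max}^{O(d)}$.

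Say that a function has \emph{cost} $\mu$ if each of its values $f(A\mid B)$ can be computed from $\mu|A|$ simultaneous queries to the original oracle. The input has cost $2$. If $f$ has cost $\mu$, then $f_C$ has cost $\mu$ and $F$ has cost $b\mu$. The function $G$ has cost $L\mu$, because
\[
G(A\mid B)=\frac1L\sum_vf(A_v\mid C\cup Z_v\cup B_v)\qquad\text{and}\qquad\sum_v|A_v|\le L|A|\enspace.
\]
Define the \emph{volume} of a call to be $\mu m$. Computing $\live(C)$ and trimming take $O(L\mu m)$ queries per step. Since the rows are disjoint and $bq\le m$, the total volume of a group of parallel child calls is at most $L\mu m$. The initial volume is $2n$, so the number of queries is at most $n\cdot O(L\sigma_{\max}^{18})^{d+1}=n\cdot\sigma_{\max}^{O(d)}$. The last assertion follows from Observation~\ref{obs:depth}.
\end{proof}

The computation between queries takes polynomial time per query. Hence the algorithm is fast whenever $1/\delta_0$ is at most polylogarithmic in $n$, as it is in all the applications below.

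\section{Matroid Constraints}

Here we prove Theorem~\ref{thm:matroid} by a local search that exchanges large sets. The incoming sets are found by a parallel version of the greedy algorithm. A rank function is itself a unit function, so Theorem~\ref{thm:saturate} can handle the objective and the constraints together.

\begin{lemma}\label{lem:greedy}
Fix an integer $p\ge1$ and $\delta\in(0,1/4)$. Let $\varphi$ be monotone and submodular with $\varphi(\varnothing)=0$, and let $r_1,\dots,r_p$ be rank functions of matroids on its ground set. There is a fast algorithm that finds a common independent set $B$, a set $C\supseteq B$ and a number $V$ such that
\[
\varphi(B)\ge(1-4\delta)V\enspace,\qquad\varphi(C)\le V\enspace,\qquad\varphi(O\mid C)\le(p+\delta)V
\]
for every common independent set $O$.
\end{lemma}

\begin{proof}
Delete every element that is a loop of some matroid. Let $\tau_0$ be the largest value of a singleton. If no element has positive value, take $B=C=\varnothing$ and $V=0$. Otherwise, start with $B=C=\varnothing$ and run a phase for each threshold $\tau=(1-\delta)^i\tau_0$ with $0\le i<s$. Here $s=O(\log n)$ is the least integer with $(1-\delta)^s\le\delta/n$.

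Call $u$ \emph{free} if $r_j(u\mid C)=1$ for every $j$. We maintain that $\varphi(u\mid C)\le\tau$ for every free $u$ at the start of a phase. The phase considers the free elements with $\varphi(u\mid C)>(1-\delta)\tau$. On these elements it applies Theorem~\ref{thm:saturate}, with precision $\delta/(p+1)$, to the unit function
\[
A\mapsto\frac1{p+1}\Bigl(\frac{\varphi(A\mid C)}\tau+\sum_jr_j(A\mid C)\Bigr)\enspace.
\]
Let $T$ be the result. Order $T$ arbitrarily, and let $T'$ consist of the elements that raise all $p$ ranks when added to $C$ and their predecessors. We add $T$ to $C$ and $T'$ to $B$, which keeps $B$ independent in every matroid. A considered element that remains free has lost at least $\delta\tau$ of its marginal value, so the invariant is preserved.

With $C$ denoting the set at the start of the phase, the overlap guarantee reads
\[
\frac{\Delta_{\varphi_C}(T)}\tau+\sum_j\bigl(|T|-r_j(T\mid C)\bigr)\le3\delta|T|\enspace.
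\]
The sum over $j$ is at least $|T\setminus T'|$, and therefore
\[
\varphi(T'\mid C)\ge(1-\delta)\tau|T|-\Delta_{\varphi_C}(T)-\tau|T\setminus T'|\ge(1-4\delta)\tau|T|\enspace.
\]
Also $\varphi(T\mid C)\le\tau|T|$. Let $V$ be the sum of $\tau|T|$ over the phases. The first two claims follow by summation, using submodularity and $B\subseteq C$.

Now let $C$ be the final set. If $u\in O$ stops being free in the phase with threshold $\tau$, then $\varphi(u\mid C)\le\tau$. Assign $u$ to a matroid in which it became spanned in that phase. The elements assigned to one matroid during the first $i$ phases are independent in it, and are spanned by the sets $T$ of those phases. So their number is at most the total size of those sets. Since the thresholds decrease, the elements assigned to each matroid have total marginal value at most $V$. The elements that remain free contribute at most $\delta\tau_0$. This is at most $\delta V$, because the first set $T$ is non-empty.
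\end{proof}

\noindent\textbf{Remark:} Lemma~\ref{lem:greedy} gives $\varphi(O)\le(p+1+\delta)V$. For fixed $p$ and $\eps$, it is thus already a fast $(1/(p+1)-\eps)$-approximation under $p$ matroid constraints.

\medskip
The local search works with the auxiliary objective of~\cite{BF24}. Assume $\eps\le1$, and let $\ell=\lceil1/\eps\rceil$ and $\cN'=\cN\times[\ell]$. For $S\subseteq\cN'$ and $J\subseteq[\ell]$, let $\pi_J(S)$ be the set of elements $u$ such that $(u,j)\in S$ for some $j\in J$. Write $\pi=\pi_{[\ell]}$ and $S^i=S\cap(\cN\times\{i\})$. Let $\cM'$ be the matroid on $\cN'$ obtained by replacing each element of $\cM$ with $\ell$ parallel copies. Its rank function $r$ maps $S$ to the rank of $\pi(S)$ in $\cM$. Define
\[
\beta_i=\Bigl(1+\frac1\ell\Bigr)^{i-1}\enspace,\qquad
\alpha_i=\frac{\beta_i}{\binom{\ell-1}{i-1}}\enspace,\qquad
g(S)=\sum_{\varnothing\ne J\subseteq[\ell]}\alpha_{|J|}\,f(\pi_J(S))\enspace.
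\]
The function $g$ is monotone and submodular. Let $c=\sum_{J\ne\varnothing}\alpha_{|J|}$ and $t=\lceil6c/\eps\rceil$, both of which depend only on $\eps$. Every independent set $S$ of $\cM'$ has $0\le g(S)\le c\cdot f(\OPT)$.

Algorithm~\ref{alg:matroid} also uses the matroid on $\cN'\times[t]$ obtained by replacing each element of $\cM'$ with $t$ parallel copies. We view a subset of $\cN'\times[t]$ as a tuple $(B_1,\dots,B_t)$ of subsets of $\cN'$. It is independent exactly when these sets are disjoint and their union is independent in $\cM'$. Fix an order on $\cN'$, and let $A_{<e}$ denote the elements of $A$ that precede $e$.

\begin{algorithm}[!ht]
\caption{\textsf{Parallel Matroid}$(f,\cM,\eps)$}\label{alg:matroid}
\DontPrintSemicolon
Initialize: $S=\varnothing$.\;
\For{$\lceil\ell tc/\eps\rceil$ iterations}{
Apply Lemma~\ref{lem:greedy}, with $p=1$ and $\delta=1/t$, to $\varphi(B_1,\dots,B_t)=\sum_jg(B_j\mid S)$. Let $(B_1,\dots,B_t)$ be the independent set found, with the elements of $S$ deleted.\;
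Set $w(e)=g\bigl(e\mid(S\setminus S^i)\cup(S^i)_{<e}\bigr)$ for $e\in S^i$, and $w(e)=g\bigl(e\mid S\cup(B_j)_{<e}\bigr)$ for $e\in B_j$.\;
For all $i\in[\ell]$ and $j\in[t]$, find a set $Q_{ij}\subseteq S^i\cup B_j$ of maximum weight such that $(S\setminus S^i)\cup Q_{ij}$ is independent in $\cM'$.\;
Choose $i,j$ maximizing $w(Q_{ij})-w(S^i)$, and let $S\gets(S\setminus S^i)\cup Q_{ij}$.\;
}
\Return the set $\pi(S)$ of largest value among all the sets $S$ encountered.\;
\end{algorithm}

\begin{observation}\label{obs:matroid}
Each iteration of Algorithm~\ref{alg:matroid} has the following properties.
\begin{enumerate}
\item It is fast, and it keeps $S$ independent in $\cM'$.
\item $w(S^i)=g(S^i\mid S\setminus S^i)$ and $w(B_j)=g(B_j\mid S)$.
\item It increases $g(S)$ by at least $\max_{i,j}\{w(Q_{ij})-w(S^i)\}\ge0$.
\end{enumerate}
\end{observation}

\begin{proof}
A value of $g$ or $\varphi$ costs a constant number of queries, and all the weights are computed in one round. To find $Q_{ij}$, sort $S^i\cup B_j$ by decreasing weight. Keep the elements that raise the rank when added to $S\setminus S^i$ and their predecessors. This is the matroid greedy algorithm, and it takes one round of rank queries.

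The second item is a telescoping sum. For the third, add the elements of $Q_{ij}$ to $S\setminus S^i$ in order, first those of $S^i$ and then those of $B_j$. By submodularity each contributes at least its weight. So the new value is at least $g(S)-w(S^i)+w(Q_{ij})$. Finally, $w(Q_{ij})\ge w(S^i)$ because $S^i$ is a candidate for $Q_{ij}$.
\end{proof}

We measure the room for improvement by
\[
\Gamma(S)=\frac1\ell\sum_{i=1}^\ell g(\OPT\times\{i\}\mid S)-\sum_{i=1}^\ell g(S^i\mid S\setminus S^i)\enspace.
\]

\begin{lemma}\label{lem:progress}
An iteration that starts with the set $S$ increases $g$ by at least $(\Gamma(S)-\eps f(\OPT))/(\ell t)$.
\end{lemma}

\begin{proof}
Let $B^*=\bigcup_jB_j$, and let $(C_1,\dots,C_t)$ and $V$ be as in Lemma~\ref{lem:greedy}. Fix $O=\OPT\times\{i\}$. The tuple having $O$ in position $j$ and empty sets elsewhere is independent, so
\[
(1+1/t)V\ge g(O\mid S\cup C_j)\ge g(O\mid S)-g(C_j\mid S)\enspace.
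\]
Averaging over $j$ and using $\sum_jg(C_j\mid S)\le V$ yields $g(O\mid S)\le(1+2/t)V$. Since $g(O\mid S)\le g(O)\le c\cdot f(\OPT)$,
\[
w(B^*)\ge(1-4/t)V\ge(1-6/t)\,g(O\mid S)\ge g(O\mid S)-\eps f(\OPT)\enspace.
\]
Averaging over $i$ gives $w(B^*)-w(S)\ge\Gamma(S)-\eps f(\OPT)$. By Observation~\ref{obs:matroid}, it now suffices to prove
\begin{equation}\label{eq:exchange}
\sum_{i,j}\bigl(w(Q_{ij})-w(S^i)\bigr)\ge w(B^*)-w(S)\enspace.
\end{equation}

For $A\subseteq S^i\cup B^*$ let
\[
\rho_i(A)=\int_0^\infty r\bigl(\{e\in A:w(e)>\theta\}\mid S\setminus S^i\bigr)\,d\theta\enspace.
\]
This is the weight selected from $A$ by the matroid greedy algorithm after $S\setminus S^i$ is contracted. In particular, $\rho_i(S^i)=w(S^i)$ and $\rho_i(S^i\cup B_j)=w(Q_{ij})$. The formula shows that $\rho_i$ is monotone and submodular, whence
\[
\sum_j\bigl(w(Q_{ij})-w(S^i)\bigr)=\sum_j\rho_i(B_j\mid S^i)\ge\rho_i(B^*\mid S^i)\ge\rho_i(B^*)-w(S^i)\enspace.
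\]
Thus~\eqref{eq:exchange} follows once $\sum_i\rho_i(B^*)\ge w(B^*)$. Every $A\subseteq B^*$ is independent, as is $S$. Hence
\[
r(A\mid S\setminus S^i)=|S^i|+r(A\mid S)-r\bigl(S^i\mid A\cup(S\setminus S^i)\bigr)\enspace,
\]
and by submodularity
\[
\sum_ir\bigl(S^i\mid A\cup(S\setminus S^i)\bigr)\le r(S\mid A)=|S|+r(A\mid S)-|A|\enspace.
\]
So $\sum_ir(A\mid S\setminus S^i)\ge|A|$. Apply this to $A=\{e\in B^*:w(e)>\theta\}$ and integrate over $\theta$.
\end{proof}

The next lemma is the calculation behind the auxiliary objective of~\cite{BF24}, stated for the sets $S^i$ in place of single elements. Its proof appears in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:potential}
Let $\beta=(1+1/\ell)^\ell$. Every $S\subseteq\cN'$ satisfies $\Gamma(S)\ge\ell\cdot[(\beta-1)f(\OPT)-\beta f(\pi(S))]$.
\end{lemma}

Rescaling $\eps$ in the following theorem gives Theorem~\ref{thm:matroid}.

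\begin{theorem}
Algorithm~\ref{alg:matroid} is fast, and its approximation ratio is at least $1-1/e-2\eps$.
\end{theorem}

\begin{proof}
The algorithm performs a constant number of fast iterations. The value $g(S)$ stays in $[0,c\cdot f(\OPT)]$, so some iteration increases it by at most $\eps f(\OPT)/(\ell t)$. By Lemma~\ref{lem:progress}, the set $S$ at the start of that iteration has $\Gamma(S)\le2\eps f(\OPT)$. Lemma~\ref{lem:potential} then gives
\[
f(\pi(S))\ge\Bigl(1-\frac1\beta-\frac{2\eps}{\ell\beta}\Bigr)f(\OPT)\ge\Bigl(1-\frac1e-2\eps\Bigr)f(\OPT)\enspace,
\]
where we used $\beta\ge2$ and $(1+1/\ell)\beta\ge e$.
\end{proof}

\section{Cardinality Constraints}

We turn to Theorem~\ref{thm:cardinality}. From now on $f$ is non-negative and submodular, but not necessarily monotone. Theorem~\ref{thm:saturate} extends at once to negative marginal values of bounded magnitude.

\begin{observation}\label{obs:bounded}
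Let $g$ be a submodular function on $E$ whose marginal values lie in $[-R\tau,\tau]$, where $\tau>0$. Let $\delta\in(0,1)$, and suppose that $R\ge1$ and $1/\delta$ are at most polylogarithmic. There is a fast algorithm that finds $T\subseteq E$ with $g(T\mid\varnothing)\ge(1-4\delta)\tau|T|$ and $g(u\mid T)\le(1-\delta)\tau$ for all $u\in E\setminus T$.
\end{observation}

\begin{proof}
Keep only the elements with $g(u\mid\varnothing)>(1-\delta)\tau$. Apply Theorem~\ref{thm:saturate}, with precision $\delta/(R+1)$, to the unit function $A\mapsto(g(A\mid\varnothing)+R\tau|A|)/((R+1)\tau)$. The output has $\Delta_g(T)\le3\delta\tau|T|$, and every other kept element has $d_g(u,T)\ge\delta\tau$.
\end{proof}

The marginal values of $f$ may be far more negative than this. However, non-negativity lets us bound them by setting aside at most half of the candidates.

\begin{lemma}\label{lem:threshold}
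Let $C$ and $E$ be disjoint sets with $f(u\mid C)\le\tau$ for all $u\in E$, where $\tau>0$. Let $\delta,\lambda\in(0,1)$ have at most polylogarithmic inverses. There is a fast algorithm that finds $T\subseteq E$ with $f(T\mid C)\ge(1-4\delta)\tau|T|$ such that
\[
X=\{u\in E\setminus T:f(u\mid C\cup T)>(1-\delta)\tau\}\qquad\text{satisfies}\qquad\tau|X|\le\lambda f(C\cup T)\enspace.
\]
\end{lemma}

\begin{proof}
Start with $T=\varnothing$, and repeat the following step while the condition on $X$ fails. Write $C'=C\cup T$ and $R=8/\lambda$. Because the condition fails, every $Y\subseteq X$ satisfies
\begin{equation}\label{eq:range}
0\le f(C'\cup Y)\le f(C')+\tau|X|\le2\tau|X|/\lambda\enspace.
\end{equation}

Initialize $Y=X$, and let $\theta=\max_{u\in Y}\{f(C'\cup(Y-u))-f(C'\cup Y)\}$. As long as $\theta>R\tau$, consider the submodular function $A\mapsto f(C'\cup(Y\setminus A))$ on $Y$. Its marginal values lie in $[-\tau,\theta]\subseteq[-\theta,\theta]$. Apply Observation~\ref{obs:bounded} to it with threshold $\theta$ and precision $1/8$, and remove the resulting set $A$ from $Y$. This raises $f(C'\cup Y)$ by at least $\theta|A|/2\ge4\tau|A|/\lambda$, and the new value of $\theta$ is at most $7/8$ of the old one. By~\eqref{eq:range}, at most $|X|/2$ elements are removed in total. Also by~\eqref{eq:range}, initially $\theta\le R\tau n$, so there are $O(\log n)$ removals.

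At this point the marginal values of $f_{C'}$ on $Y$ lie in $[-R\tau,\tau]$. Apply Observation~\ref{obs:bounded} with precision $\delta$, and add the result to $T$. This preserves $f(T\mid C)\ge(1-4\delta)\tau|T|$, and all the elements of $Y$ leave $X$. Thus each step at least halves $|X|$, and $O(\log n)$ steps suffice.
\end{proof}

We need the following known bound.

\begin{lemma}[{\cite[Lemma~2.2]{BFNS14}}]\label{lem:sampling}
If a random set $A$ contains each element with probability at most $x$, then $\bE[f(T\cup A)]\ge(1-x)f(T)$ for every fixed set $T$.
\end{lemma}

\begin{lemma}\label{lem:split}
Fix an integer $t\ge2$, and let $k\ge1$. Given a set $S$ with $|S|\le k$, a fast algorithm finds disjoint sets $A_1,\dots,A_t\subseteq\cN\setminus S$ of total size at most $k$ such that
\[
\sum_jf(A_j\mid S)\ge f(\OPT\mid S)-\frac5t\,f(\OPT)\enspace.
\]
\end{lemma}

\begin{proof}
Write $o=f(\OPT)$. By submodularity and non-negativity, every set of size at most $2k$ has value at most $2o$, and $f(\OPT\mid S)\le o$. Likewise $\tau_0=\max_uf(u\mid S)\le o$. If $\tau_0\le0$, then $f(\OPT\mid S)\le0$ and empty sets suffice.

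Otherwise, let $\delta=1/(8t)$, let $s$ be the least integer with $(1-\delta)^s\le\delta/k$, and let $\lambda=\delta/s$. Start with empty sets $A_j$, and write $A=\bigcup_jA_j$. For $\tau=(1-\delta)^i\tau_0$ with $i=0,\dots,s-1$, and for $j=1,\dots,t$ in turn, apply Lemma~\ref{lem:threshold} with $C=S\cup A_j$. The candidates are the elements outside $S\cup A$ that index $j$ has not yet discarded. Let $T$ and $X$ be the resulting sets.
\begin{itemize}
\item If $|A|+|T|<k$, add $T$ to $A_j$ and let index $j$ discard $X$. The remaining candidates of $j$ then satisfy the hypothesis of Lemma~\ref{lem:threshold} for the next threshold.
\item Otherwise, order $T$ and compute the marginal value of each element with respect to $C$ and its predecessors. Add to $A_j$ the $k-|A|$ elements for which this value is largest, and stop.
\end{itemize}
Give each added element the weight $w(u)=\tau$. In both cases submodularity shows that the gain is at least $1-4\delta$ times the added weight. So $V=\sum_jf(A_j\mid S)$ satisfies $w(A)\le V/(1-4\delta)\le(1+1/t)V$.

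Fix $j$, and consider the final values $f(u\mid S\cup A_j)$ for $u\in\OPT\setminus(S\cup A_j)$. The elements discarded by $j$ contribute at most $s\lambda\cdot2o=2\delta o$ in total. Any other element of $A$ contributes at most its weight. If the process stopped with $|A|=k$, each remaining element contributes at most the last threshold, which is at most every weight. Since $|\OPT\setminus A|\le|A\setminus\OPT|$, these elements contribute at most $w(A\setminus\OPT)$ together. If the process ran to its end, they contribute at most $k\cdot\delta\tau_0/k\le\delta o$. In either case,
\[
f(\OPT\cup S\cup A_j)-f(S)-f(A_j\mid S)\le w(A)+3\delta o\enspace.
\]
Average over $j$. As the sets $A_j$ are disjoint, Lemma~\ref{lem:sampling} bounds the average of the first term from below by $f(\OPT\cup S)-2o/t$. We obtain $(1+2/t)V\ge f(\OPT\mid S)-3o/t$. This proves the lemma when $V\le o$, and the lemma is immediate when $V>o$.
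\end{proof}

Algorithm~\ref{alg:cardinality} follows the random greedy algorithm of~\cite{BFNS14}, with large pieces in the role of elements. As in~\cite{BF16}, its distribution is stored explicitly as a multiset of pairs (probability, set). Here the number of stages is constant, so the distribution never has to be sparsified. We assume that $k\ge t^3$.

\begin{algorithm}[!ht]
\caption{\textsf{Parallel Cardinality}$(f,k,t)$}\label{alg:cardinality}
\DontPrintSemicolon
Initialize: $b=\lfloor k/t^2\rfloor$, $M=t^2+3t$, $\cD_0=\{(1,\varnothing)\}$.\;
\For{$i=1$ \KwTo $t^2$}{
\ForEach{$(x,S)\in\cD_{i-1}$}{
Apply Lemma~\ref{lem:split} to $S$, and cut each $A_j$ into $\lceil|A_j|/b\rceil$ pieces of size at most $b$.\;
Add empty pieces to obtain a list $T_1,\dots,T_M$.\;
Put the pairs $(x/M,S\cup T_1),\dots,(x/M,S\cup T_M)$ into $\cD_i$.\;
}
}
\Return the set of largest value in $\cD_{t^2}$.\;
\end{algorithm}

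\begin{theorem}\label{thm:alg-cardinality}
For fixed $t\ge2$ and $k\ge t^3$, Algorithm~\ref{alg:cardinality} is fast and has an approximation ratio of at least $1/e-7/t$.
\end{theorem}

\begin{proof}
We have $b\ge(1-1/t)k/t^2$. So there are at most $k/b+t\le t^3/(t-1)+t\le M$ pieces, and the algorithm is well defined. Every set in $\cD_i$ has size at most $ib\le k$. Lemma~\ref{lem:split} is invoked a constant number of times, so the algorithm is fast.

The pieces are disjoint, and hence $\Pr_{S\sim\cD_i}[u\notin S]\ge(1-1/M)^i$ for every $u$. By Lemma~\ref{lem:sampling}, $\bE_{S\sim\cD_i}[f(\OPT\cup S)]\ge(1-1/M)^if(\OPT)$. Submodularity gives $\sum_af(T_a\mid S)\ge\sum_jf(A_j\mid S)$. Thus Lemma~\ref{lem:split} shows that $v_i=\bE_{S\sim\cD_i}[f(S)]$ obeys
\[
v_i\ge\Bigl(1-\frac1M\Bigr)v_{i-1}+\frac1M\Bigl[\Bigl(1-\frac1M\Bigr)^{i-1}-\frac5t\Bigr]f(\OPT)\enspace.
\]
Starting from $v_0\ge0$, induction yields $v_i\ge\frac iM\bigl[(1-1/M)^{i-1}-5/t\bigr]f(\OPT)$. For $i=t^2$ we have $1-3/t\le i/M\le1$ and $(1-1/M)^{i-1}\ge1/e$. The output is at least as good as $v_{t^2}\ge(1/e-7/t)f(\OPT)$.
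\end{proof}

Theorem~\ref{thm:cardinality} follows by taking $t=\lceil7/\eps\rceil$ for $\eps\le1$. If $k<t^3$, we run the deterministic $1/e$-approximation of~\cite[Theorem~1.2]{BF16} instead. It makes $O(k^2n)$ queries, and each of its $k$ iterations takes one round.

\section{Conclusions}

Deterministic algorithms can approach the optimal ratio under a matroid constraint with almost linearly many queries and quasi-polylogarithmically many rounds. In particular, for fixed $\eps$, randomization saves at most a factor of $2^{O((\log\log n)^3)}$ in the number of rounds for this problem.

We have not reached a polylogarithmic number of rounds, and whether polynomially many queries allow it is the main question left open. Our recursion has $O(\log\log n)$ levels. Each level repeats its subproblems at least polylogarithmically many times in our analysis, and each use of the tree costs a logarithmic factor in precision. Avoiding the loss in precision alone would suggest a bound of $(\log n)^{O(\log\log n)}$. Going further seems to require sharing one potential among the levels. Two other limitations are that our query bounds depend exponentially on a power of $1/\eps$, and that the ratio in Theorem~\ref{thm:cardinality} is below the best sequential ratios.

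\appendix

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $F_i$ be the average of $f(\pi_J(S))$ over the sets $J\subseteq[\ell]$ of size $i$. Thus $F_0=f(\varnothing)\ge0$ and $F_\ell=f(\pi(S))$. The coefficients satisfy $\alpha_i\cdot i\binom\ell i=\ell\beta_i$. By monotonicity,
\[
\frac1\ell\sum_{j=1}^\ell g(\OPT\times\{j\}\mid S)
=\frac1\ell\sum_{J\ne\varnothing}\alpha_{|J|}\,|J|\cdot f(\OPT\mid\pi_J(S))
\ge\sum_{i=1}^\ell\beta_i\bigl(f(\OPT)-F_i\bigr)\enspace.
\]
Deleting a uniformly random member of a uniformly random set of size $i$ leaves a uniformly random set of size $i-1$. Therefore
\[
\sum_{j=1}^\ell g(S^j\mid S\setminus S^j)
=\sum_{J\ne\varnothing}\alpha_{|J|}\sum_{j\in J}\bigl[f(\pi_J(S))-f(\pi_{J-j}(S))\bigr]
=\ell\sum_{i=1}^\ell\beta_i(F_i-F_{i-1})\enspace.
\]
Subtract the second expression from the first. Since $(\ell+1)\beta_i=\ell\beta_{i+1}$, $\beta_{\ell+1}=\beta$ and $\sum_{i=1}^\ell\beta_i=\ell(\beta-1)$, we get
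\begin{align*}
\Gamma(S)&\ge\ell(\beta-1)f(\OPT)-\ell\sum_{i=1}^\ell\bigl(\beta_{i+1}F_i-\beta_iF_{i-1}\bigr)\\
&=\ell\bigl[(\beta-1)f(\OPT)-\beta F_\ell+F_0\bigr]\ge\ell\bigl[(\beta-1)f(\OPT)-\beta f(\pi(S))\bigr]\enspace.\qedhere
\end{align*}
\end{proof}

\end{document}
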